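# Inferring Decision Lists over Tree Patterns by Sorting Prefixes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Hori and Ohsuga proved that DLRTP, the class of decision lists over regular tree patterns, can be identified in the limit by a consistent and conservative machine with polynomial update time. This paper gives a simpler proof. The machine writes each sample tree as a word, level by level, and sorts all prefixes of these words. The sorted prefixes are its guess. Consistency and convergence both follow from the fact that the words with a given prefix form an interval in dictionary order. For $q$ samples of size at most $\ell$, the bound on update time improves from $O(\ell^2q^3)$ to $O(\ell^2q)$. With a different encoding of trees, the same proof covers patterns with repeated variables.

## 1 Introduction

A decision list classifies an object by the first test that the object passes [Rivest, 1987]. When the objects are terms, such as the subgoals of a logic program, it is natural to test them by pattern matching. Decision lists of this kind were introduced in [Kobayashi *et al.*, 1993]. Theorem 6 of that paper states that they are polynomial time inferable in the limit when no pattern repeats a variable.

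The original machine builds a list greedily. It repeatedly searches for a pattern of least height that covers samples of only one class. An induction shows that the resulting list minimizes the largest pattern height, and this confines the guesses to a finite set.

We show that the search and the optimality argument can both be dropped. Our machine builds its list with one sort, without testing any pattern against a sample or comparing any two classes. We prove the full theorem, including the case where the samples themselves contain variables, and use no earlier learnability result.

Section 2 gives the definitions, and section 3 gives the machine and the proof. Section 4, which the main theorem does not need, removes the restriction to regular patterns. Section 5 discusses related research.

## 2 Decision Lists and Words of Tree Patterns

Fix a finite set $\Sigma$ of *functors*, each with an arity, a countably infinite set of *variables*, and a set $C$ of *classes*. A *tree pattern* is a finite term built from functors and variables, and $TP(\Sigma)$ is the set of all tree patterns. A pattern is *regular* if it repeats no variable. The *position* of a node is the sequence of argument numbers leading to it from the root, and its *depth* is the length of that sequence. The *height* of a pattern is the largest depth of a node.

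We say that $t$ *matches* $p$ if $t=\theta(p)$ for some substitution $\theta$. Equivalently, every functor of $p$ stands at the same position in $t$, and positions with the same variable in $p$ have equal subterms in $t$. For regular $p$ the second condition is vacuous.

**Definition 1** A *decision list* is a sequence $(p_1,c_1),\dots,(p_r,c_r)$ of tuples from $TP(\Sigma)\times C$ in which $p_r$ is a variable. It assigns to $t\in TP(\Sigma)$ the class of the first tuple whose pattern $t$ matches. DLTP is the class of functions defined by decision lists, and DLRTP is the class defined by lists whose patterns are all regular.

**Definition 2** The *word* $w(t)$ lists the labels of the nodes of $t$ level by level, from left to right, with every variable written as $*$.

For example, $w(a(a(X,b),e))=aae{*}b$. Each letter has a fixed arity (zero for $*$), so words have the following property.

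> **(R)** A prefix of $w(t)$ determines the positions of the nodes it lists, whether another node follows, and the position of that node.

**Definition 3** Let $u$ be a prefix of $w(s)$. Then $P(u)$ is the regular pattern that has the functors of $u$ at their positions and distinct variables in all remaining argument places. For the empty word $\varepsilon$, the pattern $P(\varepsilon)$ is a variable.

This is a pattern because parents are listed before their children. It has no more nodes than $s$, and by (R) it depends only on $u$, up to the names of variables. In the example, $P(aa)=a(a(X,Y),Z)$.

Order the letters so that $*$ is the least. Let $\preceq$ be the resulting dictionary order on words, in which a word precedes its extensions.

## 3 Theoretical Results

### 3.1 The Learning Model

The model is identification in the limit [Gold, 1967], with the requirements used in [Kobayashi *et al.*, 1993]. A *sample* of $f$ is a pair $(t,f(t))$. A *presentation* of $f$ is a sequence of samples $(t_1,c_1),(t_2,c_2),\dots$ in which every $t\in TP(\Sigma)$ occurs. At stage $i$, a machine reads the $i$th sample and outputs a guess $g_i$. Let $S_i$ be the set of the first $i$ samples.

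**Definition 4** A class $F$ is *polynomial time inferable in the limit* if some machine has the following properties on every presentation of every $f\in F$.

- *Consistency:* $g_i$ agrees with every sample in $S_i$.
- *Conservativeness:* $g_i=g_{i-1}$ whenever $g_{i-1}$ agrees with $S_i$.
- *Convergence:* from some stage on, the guess stays fixed and computes $f$.
- *Polynomial time:* $g_i$ is computed in time bounded by a fixed polynomial in the total size of $S_i$.

### 3.2 Inference of DLRTP by Sorting

**Inference Machine $M$** (stage $i$)

> **if** $i>1$ and $g_{i-1}$ assigns $c_i$ to $t_i$ **then** output $g_i=g_{i-1}$
>
> **else** output $g_i=\mathrm{PrefixList}(S_i)$

**PrefixList($S$)**

> 1. Form the pairs $(u,c)$ for all $(s,c)\in S$ and all prefixes $u$ of $w(s)$, including $\varepsilon$ and $w(s)$.
> 2. Sort them in decreasing dictionary order of $u$, breaking ties arbitrarily.
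> 3. Replace each $(u,c)$ by $(P(u),c)$ and return the list.

The last word in the sorted order is $\varepsilon$, so the output is a decision list over regular patterns.

For the analysis, fix a list defining the target $f\in\mathrm{DLRTP}$, and let $H$ be the largest height of its patterns. The machine does not know $H$. Let $head(t)$ be the prefix of $w(t)$ that lists the nodes of depth at most $H$. If $m$ bounds the arities, a head has at most $K=1+m+\dots+m^H$ letters. Hence there are finitely many heads.

**Lemma 1** Let $s,t\in TP(\Sigma)$, and let $u$ be a prefix of $w(s)$.

1. If $u$ is a prefix of $w(t)$, then $t$ matches $P(u)$.
2. If $t$ matches $P(u)$, then $u\preceq w(t)$.
3. If $head(t)$ is a prefix of $w(s)$, then $f(s)=f(t)$.

**Proof**

(1) By (R), the functors of $P(u)$ stand at the same positions in $t$.

(2) This is clear if $u$ is a prefix of $w(t)$. Otherwise, by (R), both words continue after their longest common prefix, with different letters describing the same position. Since $t$ matches $P(u)$, the letter of $u$ cannot be a functor. So it is $*$, the least letter.

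(3) By (R), $s$ and $t$ have the same functors at the same positions down to depth $H$. They therefore match the same patterns of the target list. $\square$

**Lemma 2** Let $S$ be a finite set of samples of $f$. If some tree in $S$ has the same head as $t$, then $\mathrm{PrefixList}(S)$ assigns $f(t)$ to $t$.

**Proof**

The word $v=head(t)$ is among the sorted prefixes, and $t$ matches $P(v)$ by Lemma 1(1). Let the first tuple that $t$ matches come from a sample $(s,f(s))$ and a prefix $u$ of $w(s)$. The order of the list and Lemma 1(2) give
$$v\preceq u\preceq w(t).$$
Both outer words begin with $v$, and the words beginning with $v$ form an interval in dictionary order. So $u$ begins with $v$, and hence so does $w(s)$. By Lemma 1(3), the assigned class $f(s)$ equals $f(t)$. $\square$

**Theorem 1** ([Kobayashi *et al.*, 1993], Theorem 6) DLRTP is polynomial time inferable in the limit, with decision lists over regular patterns as guesses.

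**Proof**

$M$ is conservative by construction. A newly built guess agrees with $S_i$ by Lemma 2, and a guess is kept only if it agrees with the new sample. So $M$ is consistent.

Suppose that $M$ builds a guess at stage $i$ and builds its next one at stage $j$. Then $g_i$ is wrong on $t_j$. By Lemma 2, $head(t_j)$ differs from the heads of $t_1,\dots,t_i$. The samples on which $M$ builds guesses thus have pairwise distinct heads, so there are finitely many of them. The last guess agrees with every sample in the presentation, and therefore computes $f$.

Finally, let $S_i$ have $q$ samples of size at most $\ell$. There are at most $q(\ell+1)$ prefixes. Each has at most $\ell$ letters and gives a pattern with at most $\ell$ nodes. Testing the old guess on $t_i$, radix sorting the prefixes and writing the new guess take $O(\ell^2q)$ operations on symbols. $\square$

If presentations list only the trees without variables, the same proof gives convergence to $f$ on those trees.

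## 4 An Extension to Repeated Variables

The proofs of Lemma 2, consistency and convergence use only Lemma 1 and the finiteness of the set of heads. To treat DLTP, it is therefore enough to change $w$ and $P$ so that they record equal subterms.

Traverse $t$ with a first-in first-out queue that initially holds the root. Number the nodes $1,2,\dots$ as they enter the queue, and let $t[k]$ be the subterm at node $k$. When node $k$ leaves the queue, write one letter as follows.

- If $t[k]=t[j]$ for some $j<k$, write the least such integer $j$.
- Otherwise write the functor at node $k$, or $*$ for a variable, and append the children of $k$ to the queue.

In this section $w(t)$ denotes the resulting word. Nodes are still visited in order of depth, and (R) still holds if integers are given arity zero. An integer letter always refers to a node whose own letter is not an integer. Order the letters with $*$ first, then the functors, then the integers.

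Let $u$ be a prefix of $w(s)$. For every node $k$ that has entered the queue after $|u|$ steps, put
$$
P_k=\begin{cases}
a(P_{k_1},\dots,P_{k_n}) & \text{if letter $k$ of $u$ is a functor $a$, with children $k_1,\dots,k_n$},\\
P_j & \text{if letter $k$ of $u$ is an integer $j$},\\
X_k & \text{if letter $k$ of $u$ is $*$, or if $k>|u|$},
\end{cases}
$$
where the $X_k$ are distinct variables. The recursion ends because passing to a child shortens the subterm of $s$, while following an integer preserves the subterm and never leads to another integer. Put $P(u)=P_1$. This pattern depends only on $u$.

**Theorem 2** DLTP is polynomial time inferable in the limit.

**Proof**

Run $M$ with the new $w$ and $P$. For the target $f\in\mathrm{DLTP}$, define $H$, $K$ and $head$ as before. A head has at most $K$ letters from $\Sigma\cup\{*,1,\dots,K\}$, so there are finitely many heads. We check the three parts of Lemma 1.

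(1) If $u$ is a prefix of $w(t)$, the substitution $X_k\mapsto t[k]$ sends every $P_k$ to $t[k]$, by induction along the recursion. So $t$ matches $P(u)$.

(2) Let $t=\theta(P(u))$, and suppose that $u$ is not a prefix of $w(t)$. By (R), there is a first index $k$ where the words have different letters, say $x$ in $u$ and $y$ in $w(t)$. Nodes $1,\dots,k$ have the same positions in both traversals. The subterm of $P(u)$ at the position of node $j$ is $P_j$, so $t[j]=\theta(P_j)$ for $j\le k$.

If $x$ were an integer $j$, we would have $t[k]=t[j]$. The common $j$th letter is not an integer, so $j$ is the first visited node of $t$ with that subterm. This gives $y=j=x$, a contradiction. If $x$ is a functor, it is the root of $t[k]$, so $y\ne x$ must be an integer. The only other possibility is $x=*$. In both remaining cases $x$ is less than $y$, so $u\preceq w(t)$.

(3) By (R), the hypothesis gives $head(s)=head(t)$. It suffices to show that $head(t)$ determines $f(t)$. For each position $\pi$ of $t$ of depth at most $H$, we find from the head the first visited node $r(\pi)$ that has the same subterm as $\pi$. This node will be no deeper than $\pi$.

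For the root, $r(\pi)=1$. Suppose that $r(\pi)$ is known and that $\pi$ has depth less than $H$. The letter of $r(\pi)$ gives the number of children of $\pi$. For a child $\pi'$ of $\pi$, the corresponding child $k$ of $r(\pi)$ is visited, has the same subterm as $\pi'$, and is no deeper than $\pi'$. So letter $k$ lies in the head. If it is an integer $j$, then $r(\pi')=j$. Otherwise $r(\pi')=k$.

The head thus determines the positions of depth at most $H$ and their functors. It also determines which of them have equal subterms, namely those with equal values of $r$. These data decide whether $t$ matches any pattern of height at most $H$, and so they determine $f(t)$.

Lemma 2, consistency, conservativeness and convergence now follow as in section 3. By (1), each $P(u)$ has no more nodes than the sample from which it comes. Computing words and patterns, sorting, and matching therefore all take polynomial time. $\square$

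## 5 Related Research

The closest work is [Kobayashi *et al.*, 1993], which contains the only published proof of Theorem 1 that we know. We keep its conservative outer loop, its use of upper parts of samples as patterns, and its appeal to the bounded height of the target. Its greedy construction, in the style of [Rivest, 1987], is replaced by a sort. Its minimum height lemma has no counterpart here, because we count heads of samples and need no bound on the height of guesses. Its positive learnability results concern regular patterns, and for general patterns it offers a heuristic algorithm.

A generic alternative is to combine the enumeration method of [Gold, 1967] with the delaying technique of [Pitt, 1989]. It is known that consistency and conservativeness need not prevent such delays [Case and Kötzing, 2009]. Here one would test a slowly growing number of enumerated lists and fall back on a lookup table when none fits. Since samples can be instances of one another, that table must itself be ordered and proved consistent. Our machine needs only the table: once it includes the prefixes, the lemma that proves consistency also proves convergence.

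The idea that each region of a finite cover causes at most one mistake comes from the analysis of nearest neighbor rules with separated classes; see [Kulkarni and Posner, 1995] and [Dasgupta and So, 2024]. Heads play the role of those regions. Storing all prefixes is the idea of a trie [Fredkin, 1960]. Writing terms as words with $*$ for variables is standard in term indexing [McCune, 1992], where preorder is usual. We need level order so that the shallow nodes form a prefix of bounded length. Section 4 uses the familiar representation of a term with shared subterms.

## 6 Conclusion

Sorting the prefixes of the samples suffices to infer decision lists over tree patterns consistently, conservatively and with polynomial update time, whether or not variables are repeated. The number of guesses is at most the number of heads. This bound is not polynomial in the size of the target, and the lists produced need not be short. The model requires neither property, and we make no claim about PAC learning.
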